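# Finding Second-Order Stationary Points in Minimax Optimization Is Exponentially Hard under Generalized Hessian Smoothness Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for escaping saddle points in nonconvex-strongly-concave minimax optimization use two smoothness assumptions, one on the gradient and one on the Hessian. Both have been generalized so that the Lipschitz constants may grow with the gradient norm. We ask whether the first assumption can be replaced by a bound at the starting point. For first-order stationarity it can: polynomially many gradient calls still suffice. For second-order stationarity it cannot. In high dimension, every randomized algorithm needs $\exp(\Omega(\epsilon^{-1/2}))$ calls to find an $(\epsilon,\sqrt\epsilon)$-second-order stationary point, even with exact Hessians. We give a gradient-based algorithm that uses $\exp(O(\epsilon^{-1/2}))\log^2 n$ calls, so the exponent is sharp up to a constant. The complexity becomes polynomial if the Hessian is Lipschitz, if the gradient assumption is restored, or if there is no inner maximization.

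## 1 Introduction

Adversarial training and distributionally robust learning lead to problems of the form

$$\min_{x\in\mathbb R^n}\Phi(x),\qquad \Phi(x)=\max_{y\in\mathbb R^{n'}}f(x,y). \tag{1}$$

We consider $f$ nonconvex in $x$ and strongly concave in $y$. A point where $\nabla\Phi$ is small may be a saddle, so one also asks that $\nabla^2\Phi$ be nearly positive semidefinite.

Luo et al. (2022) and Yang et al. (2023) found such points in polynomially many calls when $\nabla f$ and $\nabla^2f$ are Lipschitz. The ANCGDA paper (Anonymous, n.d.) lets both Lipschitz constants grow linearly with the gradient norm and reports the complexity $O(\epsilon^{-1.75}\log n)$.

All of these results pair the Hessian condition with a first-order condition, which bounds the Hessian itself. In minimization, cubic regularization needs no such bound (Nesterov & Polyak, 2006), and Proposition 4.4(c) shows that the generalized Hessian condition also suffices by itself. One might expect the same for (1). We show that this expectation is false.

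**Contributions.** We assume generalized Hessian continuity, strong concavity, and bounded data at the starting point. Let $\epsilon$ be the gradient tolerance and $\gamma$ the curvature tolerance.

- For $\epsilon\le\gamma$, we prove a lower bound of $\Omega(\min\{n^{1/3},e^{c/\gamma}\})$ calls. It holds for all randomized algorithms and all local oracles, with every problem constant fixed.
- We give an algorithm using $e^{O(1/\gamma)}\epsilon^{-O(1)}\log^2n$ gradient calls. Thus first-order stationarity has polynomial cost, and the smallest curvature tolerance available at that cost is of order $1/\log(1/\epsilon)$.
- We show that the exponential cost needs all three features of the setting: the growing Hessian Lipschitz constant, the missing first-order condition, and the maximization.

**Table 1:** Calls needed for an $(\epsilon,O(\sqrt\epsilon))$-second-order stationary point of $\Phi$. Logarithmic factors are omitted.

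| Result | Gradient condition | Hessian condition | Oracle | Complexity |
|---|---|---|---|---|
| Yang et al. (2023) | Lipschitz | Lipschitz | gradient | $O(\epsilon^{-7/4})$ |
| Zhou et al. (2026) | Lipschitz | Lipschitz | Hessian | $O(\epsilon^{-3/2})$ |
| ANCGDA | generalized, blockwise | generalized, blockwise | gradient | $O(\epsilon^{-7/4})$ |
| Proposition 4.4(a) | none | Lipschitz | gradient | $\epsilon^{-O(1)}$ |
| **Theorem 4.2** | none | generalized | any local | $\exp(\Omega(\epsilon^{-1/2}))$ |
| **Theorem 4.3** | none | generalized | gradient | $\exp(O(\epsilon^{-1/2}))$ |

## 2 Related Work

**Nonconvex minimax optimization.** With a Lipschitz gradient, a Lipschitz Hessian and condition number $\kappa$, the second-order oracle complexity at high accuracy is $\tilde\Theta(\kappa^{3/4}\epsilon^{-3/2})$ (Zhou et al., 2026; F. Zhang et al., 2026). Zhou et al. show that the relevant speed of the maximizer is $\sqrt\kappa$, and they place a rescaled hard function in the dual variable. We use both ideas, with a condition number that grows along the trajectory.

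**Lower bounds.** We use the framework of randomly rotated chains from Woodworth & Srebro (2016) and Carmon et al. (2020). Chains of saddles appear in Du et al. (2017), whose exponential bound concerns gradient descent specifically, and in Arjevani et al. (2020), whose bounds are polynomial. Our gate depends on many coordinates at once, as does one in Arjevani et al. (2023). Guan & So (2026) prove hardness of second-order stationarity for deterministic algorithms when only the gradient is Lipschitz.

**Generalized smoothness.** J. Zhang et al. (2019) introduced the first-order condition, and Xie et al. (2024) introduced the Hessian condition. Xian et al. (2024) and Gao & Liu (2026) study first-order stationarity in generalized-smooth minimax problems. Cao et al. (2025) and Bodard & Patrinos (2025) escape saddles efficiently in generalized-smooth minimization. These results leave the following question: *does generalized Hessian continuity, by itself, make saddle points of (1) easy to escape?* To our knowledge it has not been studied.

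## 3 Preliminaries

Write $u=(x,y)$. Norms are Euclidean or the induced operator norms, and $\mathcal B(u,r)$ is a closed ball.

**Definition 3.1.** A $C^2$ function $f$ is $(l_0,l_1)$-smooth if $\|\nabla^2f(u)\|\le l_0+l_1\|\nabla f(u)\|$ for all $u$.

**Definition 3.2.** A $C^2$ function $f$ is $(\rho_0,\rho_1)$-Hessian continuous with radius $R$ if

$$\|\nabla^2f(u)-\nabla^2f(\tilde u)\|\le(\rho_0+\rho_1\|\nabla f(u)\|)\|u-\tilde u\|\quad\text{whenever }\|u-\tilde u\|\le R. \tag{2}$$

**Remark.** Condition (2) is Definition 3.2 of the ANCGDA paper, applied to the joint variable. That paper's theorem uses stronger blockwise conditions (its Definitions 3.3 and 3.4), which imply the two above. Our upper bounds therefore cover its blockwise Hessian condition. Our hard instance satisfies (2), but not the blockwise version.

Let $y^*(x)$ be the maximizer in (1). By the implicit function theorem,

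$$\nabla\Phi=\nabla_xf,\qquad \nabla^2\Phi=\nabla^2_{xx}f-\nabla^2_{xy}f\,(\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f, \tag{3}$$

with the right sides evaluated at $(x,y^*(x))$.

**Definition 3.3.** A point $x$ is an $(\epsilon,\gamma)$-second-order stationary point (SOSP) if $\|\nabla\Phi(x)\|\le\epsilon$ and $\nabla^2\Phi(x)\succeq-\gamma I$.

An oracle is *local* if it gives the same answer at $u$ for any two functions that agree near $u$. The oracle returning the value, gradient and Hessian is an example.

## 4 Theoretical Analysis

### 4.1 Main Challenges

A heuristic explains the exponent. Suppose $\nabla^2f$ has size $\sigma$ near the current point. Along a descent path, $y^*$ can move $\sqrt\sigma$ times faster than $x$. A primal step of length $\sigma^{-1/2}$ can then move $(x,y^*)$ a unit distance and raise $\sigma$ by a constant. So the $k$-th step has length about $k^{-1/2}$.

Steps forced by a gradient of size $\epsilon$ decrease $\Phi$ by $\epsilon\sum_k k^{-1/2}$, which allows only $O(\epsilon^{-2})$ of them. Steps forced by curvature $-\gamma$ decrease $\Phi$ by just $\gamma\sum_k k^{-1}$. This leaves room for $e^{\Theta(1/\gamma)}$ steps.

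The difficulty is to realize the second scenario. After $k$ orthogonal unit steps the distance from the start is only $\sqrt k$, while the Hessian must have size $k$. Condition (2) permits this only if every shortcut crosses a region of large gradient. These regions must preserve strong concavity and must not create an accessible local minimum.

### 4.2 Algorithm Design

Algorithm 1 maintains a local curvature bound $\sigma_k$. In each stage, a penalty keeps the iterates where this bound is valid.

> **Algorithm 1: Staged Penalized Descent**
> 1. Set $x_0=0$ and $\sigma_0=C_1\epsilon^{-2}$. Repeat steps 2–5 for $k=0,1,\dots$
> 2. Set $\delta_k=c_0/\sqrt{\sigma_k}$ and $\phi_k(x)=\frac\gamma4\|x-x_k\|^2+(\|x-x_k\|/\delta_k-1)_+^3$.
> 3. Set $x_{k+1}=\mathrm{LocalSolve}\big(\Phi+\phi_k,\ x_k,\ C_2\sigma_k^4/\gamma,\ p/(k+2)^2\big)$.
> 4. If $\|x_{k+1}-x_k\|\le\delta_k$, return $x_{k+1}$.
> 5. Set $D_k=\phi_k(x_{k+1})$ and $\sigma_{k+1}=\sigma_k+C_1(1+\sigma_kD_k)$.

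The subroutine is standard. It finds negative curvature from gradient differences, as in Xu et al. (2018).

> **Algorithm 2: LocalSolve$(\Psi,x,\ell,p)$**
> 1. Compute $\hat g$ with $\|\hat g-\nabla\Psi(x)\|\le\ell^{-6}$.
> 2. If $\|\hat g\|>\ell^{-5}$, set $x\leftarrow x-\ell^{-7}\hat g/\|\hat g\|$ and go to step 1.
> 3. Run $j=\lceil C\ell^2\log(n\ell/p)\rceil$ power iterations on $I-\nabla^2\Psi(x)/(2\ell)$ from a uniformly random unit vector. Call the normalized result $v$.
> 4. If the estimate of $v^\top\nabla^2\Psi(x)v$ is at most $-1/(2\ell)$, set $x\leftarrow x+\ell^{-3}v$ and go to step 1. Otherwise return $x$.

### 4.3 Main Results

**Assumption 4.1.** For constants $\mu,\rho_0,R,L,\Delta>0$ and $\rho_1\ge0$:

1. $f$ satisfies (2).
2. $f(x,\cdot)$ is $\mu$-strongly concave for every $x$.
3. $\|\nabla f(0)\|\le L$, $\|\nabla^2f(0)\|\le L$, and $\Phi(0)-\inf\Phi\le\Delta$.

**Theorem 4.2 (Lower bound).** For all $\mu,\rho_0,\rho_1,R>0$ there are $L,\Delta,c,N_0>0$ with the following property. Let $0<\epsilon\le\gamma$, let $N$ be an integer with $N_0\le N\le e^{c/\gamma}$, and let $n=n'>N^3$. For every randomized algorithm making fewer than $N$ calls to a local oracle, there is an $f$ satisfying Assumption 4.1 on which it outputs an $(\epsilon,\gamma)$-SOSP with probability at most $4N^2e^{-N/64}$.

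**Theorem 4.3 (Upper bound).** Under Assumption 4.1, let $\epsilon,\gamma,p\in(0,1]$. With probability at least $1-p$, Algorithm 1 returns an $(\epsilon,\gamma)$-SOSP within

$$e^{C/\gamma}\,\epsilon^{-C_0}\log^2(2n/p)$$

gradient calls. Here $C_0$ is absolute, and $c_0,C_1,C_2,C$ depend only on the constants in Assumption 4.1.

Taking $\gamma=1$ gives a polynomial bound for first-order stationarity. Taking $\gamma=\sqrt\epsilon$ shows that second-order stationarity costs $\exp(\Theta(\epsilon^{-1/2}))$ in high dimension, up to the factor $\log^2n$.

**Proposition 4.4.** Under Assumption 4.1, an $(\epsilon,\gamma)$-SOSP can be found with probability at least $1-p$ in $\mathrm{poly}(1/\epsilon,1/\gamma)\log^2(2n/p)$ calls in each of these cases:

- (a) $\rho_1=0$, using gradients.
- (b) $f$ is also $(l_0,l_1)$-smooth, using gradients.
- (c) There is no variable $y$, using gradients and Hessians. Here $O(\epsilon^{-3/2}+\gamma^{-3})$ calls suffice.

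### 4.4 Proof Sketch

#### 4.4.1 Control of curvature growth

Let $u_k=(x_k,y^*(x_k))$. The algorithm maintains

$$\|\nabla\Phi(x_k)\|^2\le\sigma_k,\qquad \|\nabla^2f\|\le\sigma_k\ \text{ on }\mathcal B(u_k,R). \tag{4}$$

**Lemma 4.5.** Suppose (4) holds at stage $k$. The stage uses $(C\sigma_k/\gamma)^{O(1)}\log^2(2n(k+2)/p)$ calls. With probability at least $1-p/(k+2)^2$, either it returns an $(\epsilon,\gamma)$-SOSP, or it continues with (4) valid at stage $k+1$ and

$$\frac{\gamma c_0^2}{4\sigma_k}\le D_k\le\Phi(x_k)-\Phi(x_{k+1}). \tag{5}$$

So $\log\sigma_k$ grows by $O(1/\gamma)$ per unit decrease of $\Phi$. The proofs are in Appendix B.

#### 4.4.2 A chain with no cheap shortcut

We next build a potential $V$ and a progress counter $\lambda\approx\|y\|^2$. Moving one coordinate at a time is free, but changing the counter quickly forces $\nabla V$ to be large.

**Lemma 4.6.** For $\iota\in(0,1/10]$ there is $C_\iota$ such that the following holds. Let $N\ge C_\iota$, and let $U_{i,j}\in\mathbb R^m$ be orthonormal, with $i\in\{1,2\}$ and $1\le j\le N$. There are $C^3$ functions $V,\lambda:\mathbb R^m\to\mathbb R$ such that:

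- (a) Both functions and their gradients vanish at $0$, and their second and third derivatives are bounded by $C_\iota$. Also $V\ge(\|y\|^2-C_\iota N)_+$ and $|\lambda-\|y\|^2|\le\iota\|y\|^2/4$.
- (b) $\|\nabla\lambda\|\le C_\iota(1+\|\nabla V\|)$ everywhere, and $\|\nabla V\|\ge\|y\|$ when $\|y\|\ge N$.
- (c) If $\|y\|<N$ and $\max_i|\langle U_{i,N},y\rangle|\le1$, then $d^\top\nabla^2V(y)d\le0$ for some unit vector $d\perp y$.
- (d) For each $k\le N$ there are functions $V_k,\lambda_k$ determined by the $U_{i,j}$ with $j\le k$. They agree with $V,\lambda$ near $y$ whenever $\|y\|>2N$ or $\max_{i,\,j\ge k}|\langle U_{i,j},y\rangle|<1/2$.

The proof is in Appendix C.

#### 4.4.3 From the chain to a minimax problem

Appendix D builds from $V$ and $\lambda$ a function of $X=(t,x)$ and $Y=(s,y)$, both in $\mathbb R\times\mathbb R^m$. Near its stationary points it has the form

$$f(X,Y)=h(Y)-\tfrac12\Lambda(Y)\|X-T(Y)\|^2. \tag{6}$$

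Along the chain, $\Lambda$ equals the counter $\lambda$, and $T$ contracts distances by about $\lambda^{-1/2}$.

**Lemma 4.7.** For all large $N$, this $f$ satisfies Assumption 4.1 with $\mu=1/4$ and with absolute constants $\rho_0,\rho_1,R,L,\Delta$.

**Lemma 4.8.** There are an absolute $c>0$ and a map $X\mapsto\hat y(X)$, independent of $U$, such that the following holds for all large $N$. If $\gamma\le c/\log N$ and $X$ is a $(\gamma,\gamma)$-SOSP, then $\|\hat y(X)\|\le2N$ and $\max_i|\langle U_{i,N},\hat y(X)\rangle|\ge1/2$.

Every SOSP therefore reveals the end of a chain. Appendix E shows that this takes $N$ calls.

## 5 Conclusion

Under generalized Hessian continuity alone, first-order stationarity for (1) has polynomial complexity, while second-order stationarity has complexity $\exp(\Theta(\epsilon^{-1/2}))$. We have not optimized the polynomial exponent $C_0$ or the dimension exponent $1/3$. Whether the blockwise Hessian condition alone allows a polynomial bound for second-order stationarity remains open.

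## References

Anonymous. Finding second-order stationary points for generalized-smooth nonconvex minimax optimization via gradient-based algorithm. Manuscript, n.d.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. COLT, 2020.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

A. Bodard, P. Patrinos. Escaping saddle points without Lipschitz smoothness: The power of nonlinear preconditioning. NeurIPS, 2025.

D. Cao et al. Efficiently escaping saddle points under generalized smoothness via self-bounding regularity. NeurIPS, 2025.

Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. NeurIPS, 2017.

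Y. Gao, Y. Liu. An efficient stochastic first-order algorithm for nonconvex–strongly concave minimax optimization beyond Lipschitz smoothness. arXiv:2603.04940, 2026.

J. Guan, A. M.-C. So. On the hardness of deterministic second-order optimization of functions with Lipschitz gradients. arXiv:2607.24120, 2026.

L. Luo, Y. Li, C. Chen. Finding second-order stationary points in nonconvex-strongly-concave minimax optimization. NeurIPS, 2022.

Y. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.

B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

W. Xian, Z. Chen, H. Huang. Delving into the convergence of generalized smooth minimax optimization. ICML, 2024.

C. Xie, C. Li, C. Zhang, Q. Deng, D. Ge, Y. Ye. Trust region methods for nonconvex stochastic optimization beyond Lipschitz smoothness. AAAI, 2024.

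Y. Xu, R. Jin, T. Yang. First-order stochastic algorithms for escaping from saddle points in almost linear time. NeurIPS, 2018.

H. Yang, L. Luo, C. J. Li, M. Jordan, M. Fazel. Accelerating inexact hypergradient descent for bilevel optimization. OPT Workshop, 2023.

F. Zhang et al. Matching full-Hessian oracle complexity for nonconvex–strongly-concave minimax optimization. arXiv:2610.16771, 2026.

J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. arXiv:1905.11881, 2019.

Q. Zhou, L. Chen, L. Luo, C. Liu. Envelope cubic regularized Newton method for nonconvex-strongly-concave minimax optimization. arXiv:2610.20345, 2026.

## A Technical Lemmas

In Appendices A and B, constants $C$ depend only on the problem constants.

**Lemma A.1.** Let $\ell\ge100$, let $\Psi$ be $C^2$, and let $x^0\in S$. Suppose that:

1. On each ball $\mathcal B(x,1/\ell)$ with $x\in S$, the Hessian $\nabla^2\Psi$ is bounded by $\ell$ and is $\ell$-Lipschitz. There, $\nabla\Psi$ can be computed to any accuracy $\xi\le1$ with $\ell\log(2/\xi)$ calls.
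2. If $x\in S$, $\|\tilde x-x\|\le1/\ell$ and $\Psi(\tilde x)\le\Psi(x)$, then $\tilde x\in S$.
3. $\Psi(x^0)-\inf_S\Psi\le\ell$.

Then LocalSolve$(\Psi,x^0,\ell,p)$ uses $\ell^{O(1)}\log^2(2n/p)$ calls and returns a point of $S$. With probability at least $1-p$, this point is a $(1/\ell,1/\ell)$-SOSP of $\Psi$.

*Proof.* Let $H=\nabla^2\Psi(x)$. The spectrum of $I-H/(2\ell)$ lies in $[1/2,3/2]$, so $j$ iterations amplify relative errors by at most $e^{O(j)}$. A gradient difference with step $\tau$ and gradient accuracy $\tau^2$ gives the product of $H$ with a unit vector to accuracy $O(\ell\tau)$. Taking $\tau=e^{-Cj}$ makes the errors in $v$ and in its Rayleigh quotient smaller than $\ell^{-3}$. One test then costs $O(\ell j^2)$ calls.

By Taylor's theorem, a gradient step decreases $\Psi$ by at least $\ell^{-7}(\ell^{-5}-\ell^{-6})-\ell^{-13}/2$. A curvature step has $v^\top Hv\le-1/(4\ell)$ and decreases $\Psi$ by at least $\ell^{-7}/8-2\ell^{-8}-\ell^{-8}/6$. Both amounts exceed $\ell^{-12}/2$. So the iterates stay in $S$, and there are at most $3\ell^{13}$ rounds.

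Suppose $\lambda_{\min}(H)<-1/\ell$, and put $p'=p/(3\ell^{13})$. With probability at least $1-p'$, the random start has a component of size at least $p'/\sqrt n$ along a bottom eigenvector. The squared weight of the exact $j$-th iterate on eigenvalues above $-3/(4\ell)$ is then at most

$$(n/p'^2)\big(1-1/(16\ell^2)\big)^{2j}\le\ell^{-3}.$$

Its Rayleigh quotient is at most $-2/(3\ell)$, so the routine does not return. A union bound finishes the proof. ∎

**Lemma A.2.** Let $\mathcal X,\mathcal Y$ be balls with $y^*(\mathcal X)\subseteq\mathcal Y$. Suppose $\|\nabla f\|,\|\nabla^2f\|\le\sigma$ on $\mathcal X\times\mathcal Y$, with $\sigma\ge1$. On $\mathcal X$, the Hessian $\nabla^2\Phi$ is bounded by $C\sigma^2$ and is $C\sigma^4$-Lipschitz. Given $\mathcal Y$, one can compute $\nabla\Phi$ to accuracy $\xi\le1$ with $C\sigma\log(2\sigma/\xi)$ calls.

*Proof.* By (2), $\nabla^2f$ is $C\sigma$-Lipschitz on the product. The map $y^*$ is $(\sigma/\mu)$-Lipschitz. The Schur complement in (3) is bounded by $C\sigma^2$ and is $C\sigma^2$-Lipschitz as a function of $\nabla^2f$. Finally, projected gradient ascent on $\mathcal Y$ with step $1/\sigma$ contracts the distance to $y^*(x)$ by the factor $1-\mu/\sigma$. ∎

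## B Proofs for Section 4.4.1

### B.1 Proof of Lemma 4.5

Take $c_0=\min\{1/8,R/8,\mu R^2/128\}$. Drop the index from $\sigma,\delta,\phi$, and put $y_k=y^*(x_k)$ and $\Psi=\Phi+\phi$. Note that $\delta\le\epsilon$ and $2\delta\le R/4$. For $x\in\mathcal B(x_k,2\delta)$, (4) gives

$$\Phi(x)\ge f(x,y_k)\ge\Phi(x_k)-2c_0-2c_0^2\ge\Phi(x_k)-4c_0.$$

Let $S=\{x\in\mathcal B(x_k,2\delta):\Psi(x)\le\Psi(x_k)\}$. On $S$ we have $\phi\le1/2$, so $\|x-x_k\|\le1.8\delta$. Also

$$\tfrac\mu2\|y^*(x)-y_k\|^2\le\Phi(x)-f(x,y_k)\le4c_0,$$

so $\|y^*(x)-y_k\|\le R/4$.

If $x\in S$ and $\|\tilde x-x\|\le\min\{1,\mu/\sigma\}R/8$, then

$$\|y^*(\tilde x)-y^*(x)\|\le\|\nabla_yf(\tilde x,y^*(x))\|/\mu\le R/8.$$

Let $\mathcal Y$ have radius $R/2$ and be centered at an $R/8$-accurate estimate of $y_k$, which the preceding inner solve supplies. It contains all these $y^*(\tilde x)$, and $\{\tilde x\}\times\mathcal Y\subseteq\mathcal B(u_k,R)$. So Lemma A.2 applies with $C\sigma$ in place of $\sigma$. On $\mathcal B(x_k,2\delta)$, the Hessian of $\phi$ has norm and Lipschitz constant at most $C\delta^{-3}$. Hence Lemma A.1 applies with $\ell=C_2\sigma^4/\gamma$. With the stated cost and probability, $x_{k+1}\in S$ is an $(\epsilon/2,\gamma/2)$-SOSP of $\Psi$.

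If $\|x_{k+1}-x_k\|\le\delta$, then $\|\nabla\phi\|\le\epsilon/2$ and $\nabla^2\phi=\gamma I/2$ at $x_{k+1}$. The output is therefore an $(\epsilon,\gamma)$-SOSP of $\Phi$.

Otherwise (5) holds by the definitions of $\phi$ and $S$. Put $r=\|x_{k+1}-x_k\|/\delta-1\in(0,1)$. Since $r^4\le r^3\le D_k$,

$$G:=\|\nabla\Phi(x_{k+1})\|\le2+3r^2/\delta,\qquad G^2\le8+18\sigma D_k/c_0^2. \tag{7}$$

As $u_{k+1}\in\mathcal B(u_k,R)$, condition (2) bounds $\|\nabla^2f\|$ on $\mathcal B(u_{k+1},R)$ by $\sigma+R(\rho_0+\rho_1G)$. For large $C_1$, both this bound and $G^2$ are at most $\sigma_{k+1}$. ∎

### B.2 Proof of Theorem 4.3

We have $\|y^*(0)\|\le L/\mu$. Applying (2) a bounded number of times along segments bounds $\nabla f$ and $\nabla^2f$ by a constant on $\mathcal B(0,L/\mu+R)$. So (4) holds at $k=0$, and an initial estimate of $y^*(0)$ costs $O(1)$ calls.

With probability at least $1-p$, the conclusion of Lemma 4.5 holds at every stage. Then (5) gives $\sum_kD_k\le\Delta$ and

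$$\log\frac{\sigma_{k+1}}{\sigma_k}\le C_1\Big(\frac1{\sigma_k}+D_k\Big)\le\frac{CD_k}\gamma .$$

Hence $k\le\sigma_k\le C_1\epsilon^{-2}e^{C\Delta/\gamma}$ at every stage reached. Summing the stage costs proves the theorem. ∎

### B.3 Proof of Proposition 4.4

(a) Put $\gamma'=\min\{\gamma,\epsilon^2/(4\Delta)\}$, $\Psi=\Phi+\gamma'\|x\|^2/4$ and $S=\{\Psi\le\Psi(0)\}$. On $S$ we have $\|x\|\le2\sqrt{\Delta/\gamma'}$, so the penalty has gradient at most $\epsilon/2$ and Hessian at most $\gamma/2$. Since $\|\nabla^2f(u)\|\le L+\rho_0\|u\|$, we also have $\|y^*(x)\|\le C(1+\|x\|^2)$. Lemmas A.2 and A.1 therefore apply with a polynomial $\ell$.

(b) Definition 3.1 and (2) bound $\|\nabla^2f\|$ on $\mathcal B(u_{k+1},R)$ by $C(1+G)$. By (7), the update $\sigma_{k+1}=\sigma_k(1+C_1D_k)$ maintains (4). Then $\sigma_k\le e^{C_1\Delta}\sigma_0$, and (5) bounds the number of stages by $O(\epsilon^{-2}\gamma^{-1})$.

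(c) Take exact trust-region steps of a fixed radius $r\le R$, with $\rho_1r^2\le1/4$. Let $g$ and $g^+$ be the gradient norms before and after a step, and let $\lambda$ be its multiplier. The optimality conditions give $\nabla^2f\succeq-\lambda I$ and a model decrease of at least $\lambda r^2/2$. By (2),

$$f^+\le f-\tfrac12\lambda r^2+\tfrac16(\rho_0+\rho_1g)r^3,\qquad g^+\le\lambda r+\tfrac12(\rho_0+\rho_1g)r^2.$$

So $f+\rho_1r^3g$ decreases by at least $\lambda r^2/4+\rho_1r^3g/2-\rho_0r^3/2$. Within $O(r^{-3})$ steps, some step has $\lambda\le4\rho_0r$ and $\rho_1g\le2\rho_0$. The next point is a $(6\rho_0r^2,7\rho_0r)$-SOSP. Take $r$ to be a small multiple of $\min\{\sqrt\epsilon,\gamma\}$. ∎

## C Proof of Lemma 4.6

We fix two functions for the rest of the paper.

- Let $\chi(r)$ equal $1$ for $r\le0$, $(1-r^4)^4$ on $[0,1]$, and $0$ for $r\ge1$. It is $C^3$ and log-concave where positive.
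- Let $\omega$ be smooth and convex, with $\omega=0$ on $(-\infty,0]$, $\omega'>0$ on $(0,\infty)$, and $\omega'=1$ on $[1/2,\infty)$.

In this appendix, constants may depend on $\iota$. Put $\delta=\iota/50$ and

$$\begin{aligned}\tau(v)&=v^2\chi\Big(\frac{|v|-1}\delta\Big),& g(v)&=2\chi\Big(\frac{|v|-1-\delta}\delta\Big),\\ \bar\omega(v)&=\omega\big(v^2-(1+2\delta)^2\big),& \alpha(S)&=1-(1-S)_+^4.\end{aligned}$$

Let $\beta$ be smooth, even and nondecreasing on $[0,\infty)$. We require $\beta=1$ on $[1,1+3\delta]$, and $\beta(v)=v^2$ when $|v|\notin[1-\delta,1+4\delta]$. Then $|\beta(v)-v^2|\le\iota v^2/4$. Checking $|v|\le1$ and $|v|\ge1+3\delta$ separately gives

$$|\beta'|\le C|\tau'+\bar\omega'|\ \text{ everywhere},\qquad|\beta'|\le C|\bar\omega'|\ \text{ for }|v|\ge1. \tag{8}$$

**One chain.** For $v\in\mathbb R^N$ put $S_j=\sum_{l<j}g(v_l)$ and

$$Q(v)=\sum_{j=1}^N\big[\alpha(S_j)\tau(v_j)+\bar\omega(v_j)\big].$$

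Let $k$ be the first index with $g(v_k)>1$. For $j<k$ we have $|v_j|>1+\delta$, and for $j>k$ we have $S_j>1$. Hence, near $v$,

$$Q=\alpha(S_k)\tau(v_k)+\sum_{j>k}\tau(v_j)+\sum_j\bar\omega(v_j). \tag{9}$$

If there is no such $k$, only the last sum remains.

Since $g\ge0$ and $g''$ is bounded, $g'^2\le Cg$. So $\|\nabla S_k\|\le C$ when $S_k<1$, while the first three derivatives of $\alpha$ vanish when $S_k\ge1$. The first term of (9) thus has bounded derivatives up to order three, and the other terms are separable. It follows that $Q-\|v\|^2$ is $O(N)$, its gradient is $O(\sqrt N)$, and its second and third derivatives are $O(1)$. The same bounds hold for $\sum_j(\beta(v_j)-v_j^2)$.

By (8) and (9), $|\beta'(v_j)|\le C|\partial_jQ|$ for $j\ne k$, and $|\beta'(v_k)|\le C$. Therefore

$$\Big\|\nabla\sum_j\beta(v_j)\Big\|\le C(1+\|\nabla Q\|). \tag{10}$$

**A direction of nonpositive curvature.** Suppose $|v_N|\le1$, so that $k$ exists. Let $I=\{j<k:g(v_j)>0\}$ and $S=S_k$. The function $\bar\omega$ vanishes near $v_j$ for $j\in I\cup\{k\}$. In these coordinates, only $\alpha(S)\tau(v_k)$ varies. There are three cases.

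1. If $I$ is empty, then $\partial_k^2Q=0$.
2. If $I$ is nonempty and either $\tau(v_k)=0$ or $S\ge1$, then $\partial_j^2Q=0$ for $j\in I$.
3. Otherwise $0<S<1$ and $\tau(v_k)>0$. The function $\tau$ is log-concave near $v_k$, so $\tau'(v_k)=0$ implies $\partial_k^2Q\le0$.

It remains to treat case 3 with $\tau'(v_k)\ne0$. Move each $v_j$, $j\in I$, along a straight line with velocity $g(v_j)/g'(v_j)$. This is well defined because $0<g(v_j)\le1$. Then $\dot S=S$, and log-concavity of $g$ gives $\ddot S\le S$. The function

$$E(S)=\frac{S\alpha'(S)}{\alpha(S)}=\frac{4(1-S)^3}{1+(1-S)+(1-S)^2+(1-S)^3}$$

is decreasing. So the second derivative of $\log\alpha(S)$ along the line is at most $SE'(S)\le0$. Choose the velocity of $v_k$ so that $\log(\alpha(S)\tau(v_k))$ has zero first derivative. Its second derivative is nonpositive, and hence so is that of $Q$.

In every case, some nonzero direction has nonpositive curvature.

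**Two chains.** Put $v^i_j=\langle U_{i,j},y\rangle$ and $\chi_N=\chi(\|y\|/N-1)$. Define

$$V=\|y\|^2+\chi_N\sum_{i=1}^2\big[Q(v^i)-\|v^i\|^2\big],\qquad \lambda=\|y\|^2+\chi_N\sum_{i,j}\big[\beta(v^i_j)-(v^i_j)^2\big].$$

For $\|y\|\le N$ we have $V=\|y_\perp\|^2+Q(v^1)+Q(v^2)\ge0$, where $y_\perp$ is the component orthogonal to all $U_{i,j}$. Together with the bounds above and $\|\nabla^j\chi_N\|\le CN^{-j}$, this gives (a).

Part (b) follows from (10) when $\|y\|<N$. Otherwise it follows from $\nabla V=2y+O(\sqrt N)$ and $\|\nabla\lambda\|\le C\|y\|$.

For (c), each chain supplies a direction of nonpositive curvature, and there are no cross terms. So $\nabla^2V$ is nonpositive on a plane, which contains a unit vector orthogonal to $y$.

For (d), define $V_k,\lambda_k$ by deleting the summands with $j>k$ from the brackets. If $|v^i_j|<1/2$ for all $j\ge k$, then for $j>k$ we have $\alpha(S_j)=1$, $\bar\omega(v_j^i)=0$ and $\tau(v^i_j)=\beta(v^i_j)=(v^i_j)^2$. The deleted summands therefore vanish near $y$. If $\|y\|>2N$, then $\chi_N$ vanishes near $y$. ∎

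## D Proofs for Section 4.4.3

From now on, constants are independent of $N$, $m$ and $U$. We choose $K,K',a$ large, then $\iota,\eta,\kappa_0\le1/10$ small, in this order. Finally we take $N$ large and set $\nu=1/\log N$.

### D.1 Construction

**The coupling.** Let $c_*=1/500$ and $h_0(z)=c_*(\|z\|^2-1)^2$. Put $\varpi(z)=\chi(10\|z\|-41)z$ and $\pi(x)=\bar\pi(\|x\|)x/\|x\|$. Here $\bar\pi$ is smooth, $\bar\pi'>0$, $\bar\pi(r)=r$ for $r\le4.4$, and $\bar\pi(r)=4.5-1/r$ for large $r$. Define

$$F(x,z)=h_0(\varpi(z))-\tfrac12\|\pi(x)-\varpi(z)\|^2-K\omega(\|z\|^2-16).$$

It has the following properties.

- **(F1)** $F+K\|z\|^2$ is bounded, together with its derivatives up to order three. It is independent of $z$ for $\|z\|\ge4.2$.
- **(F2)** $\nabla^2_{zz}F\preceq-I/2$. For $\|z\|\le4.1$ this holds because $\nabla^2h_0\preceq0.4I$. For larger $z$, the last term contributes at most $-2KI$, and we take $K$ large.
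- **(F3)** $F=h_0(z)-\frac12\|x-z\|^2$ when $\|x\|,\|z\|\le4$.
- **(F4)** Let $\hat z(x)$ be the projection of $\pi(x)$ onto $\mathcal B(0,4)$. Then $F(x,\hat z)\ge0$, and $F(x,\hat z)\ge c_*/2$ when $|\|x\|-1|\ge1/2$. Indeed, the value is $h_0(x)$ for $\|x\|\le4$, and at least $0.45-0.125$ otherwise.
- **(F5)** If $\|\tilde x-x\|\le0.1$, then $\|\nabla^3_{xxx}F(\tilde x,\tilde z)\|\le C\|\nabla_xF(x,z)\|$ for all $z,\tilde z$.

To see (F5), note that its left side is $O((1+\|x\|)^{-3})$ and vanishes unless $\|x\|\ge4.3$. In that range $\|\pi(x)-\varpi(z)\|\ge0.1$, and the least singular value of $D\pi(x)$ is at least $c(1+\|x\|)^{-2}$.

**The scale.** Let $b(s)$ be smooth, with $0\le b'\le1$, $b=1$ for $s\le0$, and $b=s$ for $s\ge2$. For $X=(t,x)$ and $Y=(s,y)$ put

$$\theta(s)=a\int_0^s\frac{dr}{b(r)},\qquad z=\frac y{b(s)},\qquad T(Y)=(\theta(s),z),\qquad w=(w_0,x-z)=X-T(Y).$$

The map $\theta$ is a bijection of $\mathbb R$. For bounded $z$ we have $\|D^jT\|\le Cab^{-j}$, $j=1,2,3$.

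Let $P$ be smooth and even, with $P(0)=0$, $P''\ge1$, $P''=1$ on $[-1,1]$, and $P''(r)=e^{|r|}$ for $|r|\ge2$. Then

$$|P^{(j)}|\le CP''\ \ (0\le j\le3),\qquad P''\le C(1+|P'|),\qquad P\le C|P'|,\qquad|P'(r)|\ge|r|. \tag{11}$$

**The correction.** Put $\psi(r)=r\chi(2|r|/\iota-1)$ and

$$\zeta(Y)=b^2\psi\big(\lambda(y)/b^2-1\big),\qquad q(w)=\tfrac12\|w\|^2\chi(\|w\|/\eta-1).$$

By Lemma 4.6(a), $\zeta$ is supported where $\|z\|\le1.1$, and

$$|\zeta|\le\iota b^2,\qquad\|\nabla\zeta\|\le C_\iota b,\qquad\|\nabla^2\zeta\|,\|\nabla^3\zeta\|\le C_\iota. \tag{12}$$

Also $\|\nabla q\|\le C\|w\|$ and $\|\nabla^jq\|\le C\eta^{2-j}$ for $0\le j\le3$, with $C$ independent of $\iota$ and $\eta$. The product $\zeta q$ is supported where $\|w\|\le2\eta$ and $\|x\|\le1.3$.

**The instance.** With $K'=2+4\sup\|\nabla_xF\|$, define

$$f(X,Y)=b^2\big[F(x,z)-P(w_0)\big]-\zeta(Y)q(w)+\kappa_0V(y)-\nu\theta(s)+K'\omega(\|x\|-2). \tag{13}$$

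On the set $\mathcal T=\{\|x\|<2,\ \|w\|<\eta\}$, this is (6) with

$$\Lambda=b^2+\zeta,\qquad h=b^2h_0(z)+\kappa_0V-\nu\theta.$$

Writing $r=\|z\|$, we have

$$\partial_sh=2c_*bb'(1-r^4)-\nu a/b,\qquad\nabla_yh=4c_*(r^2-1)y+\kappa_0\nabla V. \tag{14}$$

### D.2 Where the gradient can be small

If $\|x\|\le2$ and $\|z\|\le4$, then $\nabla_Xf=-b^2(P'(w_0),x-z)-\zeta\nabla q$. For small $\iota$, it follows that at such points

$$\|\nabla_Xf\|\ge\tfrac12b^2\|w\|. \tag{15}$$

Outside the support of $\zeta q$ we have $\partial_tf=-b^2P'(w_0)$. So at every point,

$$b^2|P'(w_0)|\le2\|\nabla_Xf\|. \tag{16}$$

The $Y$-gradient of $b^2P(w_0)$ is $O(b|P'|)$, and that of $\zeta q$ is $O(b\|w\|)$ on its support. By (15) and (16),

$$\begin{aligned}\partial_sf&=bb'\big(2F-\langle z,\nabla_zF\rangle\big)-\nu a/b+O(\|\nabla_Xf\|/b),\\ \nabla_yf&=b\nabla_zF+\kappa_0\nabla V+O(\|\nabla_Xf\|/b).\end{aligned} \tag{17}$$

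**Lemma D.1.** There is a constant $\xi>0$ such that $\|\nabla f\|\le\xi b$ implies $\|x\|<3/2$ and $\|w\|\le2\|\nabla f\|/b^2<\eta/2$.

*Proof.* The constants $C$ in this proof do not depend on $\xi$, $\kappa_0$ or $\nu$. By (17), $\|\nabla_zF\|\le C\xi+C\kappa_0\|z\|$. Since $\nabla_zF(x,0)=\pi(x)$, (F2) gives $\|z\|\le2\|\nabla_zF\|+9$. So $\|z\|\le10$, and

$$\|\nabla_zF\|\le\xi',\qquad b'\,|2F-\langle z,\nabla_zF\rangle|\le\xi',$$

where $\xi'=C(\xi+\kappa_0+\nu)$ is as small as we wish.

If $s\ge2$, then $b'=1$, and (F2) gives $\max F(x,\cdot)\le F+\|\nabla_zF\|^2\le7\xi'$. By (F4), $\|x\|<3/2$. If $s<2$ and $\|x\|\ge5/2$, the choice of $K'$ gives $\|\nabla_xf\|\ge2>\xi b$. So in all cases $\|x\|\le5/2$.

Now $\nabla_zF(x,x)=\nabla h_0(x)$ has norm at most $0.105$, so (F2) gives $\|z-x\|\le1/4$. Suppose $\|x\|\ge3/2$. Then $\zeta q$ vanishes nearby, and (F3) gives $z-x=\nabla h_0(z)-\nabla_zF$. The last term of (13) has an outward gradient. Hence

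$$\langle\nabla_xf,x\rangle\ge b^2\langle z-x,x\rangle\ge(2c_*-\xi')b^2\|x\|,$$

which contradicts $\|\nabla f\|\le\xi b$. So $\|x\|<3/2$, and (15) bounds $w$. ∎

### D.3 Proof of Lemma 4.7

**Strong concavity.** The $yy$ block of the Hessian of $b^2F(x,y/b)$ is at most $-I/2$. By (F1), its $sy$ and $ss$ blocks are bounded independently of $a$. For large $a$, (11) gives

$$\partial_s^2\big(b^2P(w_0)\big)=2(b'^2+bb'')P-3ab'P'+a^2P''\ge a^2/2.$$

So the first term of (13) has $Y$-Hessian at most $-I/3$ when $a$ is large. By (12), the remaining terms contribute at most $C_a(\iota+\nu)+C_{a,\iota}(\eta+\kappa_0)$ in norm. Our order of choices makes this at most $1/12$.

**Initial data.** The value, gradient and Hessian of (13) are bounded at the origin. By strong concavity, $\Phi(0)\le C$.

Given $X$, choose $s=\theta^{-1}(t)$ and $y=b\hat z(x)$. Then $w_0=0$. Also $\zeta q=0$, because either $w=0$ or $\|z\|=4$. The terms $b^2F$ and $\kappa_0V$ are nonnegative. Their sum is at least $cb^2-CN$, by (F4) if $\|x\|\le1/2$ and by Lemma 4.6(a) otherwise. Therefore

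$$\Phi(X)\ge(cb^2-CN)_+-\nu a(2+\log b)\ge-C\nu\log N=-C.$$

**Hessian continuity.** It suffices to show, for a small constant $R$, that

$$\|\nabla^3f(\tilde u)\|\le C(1+\|\nabla f(u)\|)\quad\text{whenever }\|\tilde u-u\|\le R. \tag{18}$$

Tildes mark quantities at $\tilde u$. The values of $b$ and of $P''(w_0)$ at the two points agree up to constant factors.

*Case 1: $\|\nabla f(u)\|>\xi b$.* Terms of size $O(b)$ now satisfy (18). The last three terms of (13) have bounded third derivatives.

Consider a third derivative involving $Y$ at least once. It is $O(b)$ for $b^2F$, by (F1), and for $\zeta q$, by (12). For $b^2P$ it is $O(bP'')$, which is $O(b+\|\nabla f(u)\|)$ by (11) and (16).

Three pure $X$-derivatives remain.

- The term $\tilde b^2\nabla^3_{xxx}F$ vanishes unless $\|x\|\ge4.3$. There, (F5) bounds it by $Cb^2\|\nabla_xF(x,z)\|\le C(\|\nabla_xf(u)\|+K')$.
- The term $\tilde b^2P'''(\tilde w_0)$ vanishes unless $|w_0|\ge1/2$. There it is $O(b^2|P'(w_0)|)$, and (16) applies.
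- The term $\tilde\zeta\nabla^3q(\tilde w)$ is $O(b^2)$. It vanishes unless $\eta/2\le\|w\|\le3\eta$ and $\|z\|\le1.2$. There, (15) gives $\|\nabla f(u)\|\ge\eta b^2/4$.

*Case 2: $\|\nabla f(u)\|\le\xi b$.* By Lemma D.1, both points lie in $\mathcal T$. There $\nabla^3h$, $\nabla^2\Lambda$ and $\nabla^3\Lambda$ are bounded, $\Lambda=O(b^2)$, and $D^jT=O(b^{-j})$. Differentiating (6) gives

$$\|\nabla^3f(\tilde u)\|\le C(1+\|\nabla\Lambda(\tilde Y)\|)\le C(1+\|\nabla\Lambda(Y)\|).$$

Moreover,

$$\nabla h=\nabla_Yf+\tfrac12\|w\|^2\nabla\Lambda-\Lambda\,(DT)^\top w=\nabla_Yf+O(\|\nabla f\|/b). \tag{19}$$

So it remains to prove $\|\nabla\Lambda\|\le C(1+\|\nabla h\|)$ at $Y$.

We always have $\|\nabla\Lambda\|\le Cb$, which settles $s\le2$. For $s>2$, the two formulas in (14) give in turn

$$b|r^2-1|\le C(1+\|\nabla h\|),\qquad\|\nabla V\|\le C(1+\|\nabla h\|). \tag{20}$$

If $|r^2-1|\ge\iota/8$, the first bound suffices. Otherwise $|\lambda/b^2-1|<\iota/2$, so $\Lambda=\lambda$ near $Y$. Then the second bound and Lemma 4.6(b) finish the proof. ∎

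### D.4 Proof of Lemma 4.8

Let $Y$ be the maximizer at $X$. Then $\nabla_Yf=0$ and $\|\nabla f\|\le\gamma$. By Lemma D.1 and (19), the point lies in $\mathcal T$, with $\|w\|\le2\gamma/b^2$ and $\|\nabla h\|\le C\gamma/b$.

**Transfer of curvature to $h$.** Put $J=DT$, $B=\nabla^2_{XY}f$ and $M=-\nabla^2_{YY}f\succ0$. From (6),

$$\nabla^2_{XX}f=-\Lambda I,\qquad B=\Lambda J+O(\gamma/b),\qquad M=\Lambda J^\top J-\nabla^2h+O(\gamma/b^2).$$

By (3), the condition $\nabla^2\Phi\succeq-\gamma I$ says that $BM^{-1}B^\top\succeq(\Lambda-\gamma)I$. The matrix $BM^{-1/2}$ is square, so also $B^\top B\succeq(\Lambda-\gamma)M$. Since $\Lambda\asymp b^2$ and $J=O(1/b)$, this gives $M\preceq\Lambda J^\top J+C\gamma b^{-2}I$. Therefore

$$\nabla^2h\succeq-C\gamma b^{-2}I. \tag{21}$$

**Negative curvature before the end of the chain.** Take $\gamma\le c\nu$ with $c$ small. Then (14) gives $2c_*b^2b'(1-r^4)\ge\nu a/2$. As $0\le b'\le1$, we get $r<1$ and

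$$4c_*(1-r^2)\ge\frac{\nu a}{2b^2}.$$

Also $\|y\|<N$. This is clear for $s\le2$. For $s>2$ it follows from (20) and Lemma 4.6(b).

Suppose $\max_i|\langle U_{i,N},y\rangle|\le1$. The direction $d\perp y$ from Lemma 4.6(c) then satisfies

$$d^\top\nabla^2_{yy}h\,d=-4c_*(1-r^2)+\kappa_0\,d^\top\nabla^2V\,d\le-\frac{\nu a}{2b^2}.$$

This contradicts (21) when $c$ is small. Hence $\max_i|\langle U_{i,N},y\rangle|>1$.

Finally, set $\hat y(X)=b(\theta^{-1}(t))\,x$. The function $\log b\circ\theta^{-1}$ is $(1/a)$-Lipschitz. So $\|\hat y-y\|\le Cb\|w\|\le C\gamma\le1/2$, and the lemma follows. ∎

## E Proof of Theorem 4.2

Let $m=n-1\ge N^3$, and draw $(U_{i,j})$ uniformly among orthonormal families. We first treat the function (13). Fix the algorithm's random seed, and pad its calls to exactly $N-1$.

Let $f_k$ be (13) with $V_k,\lambda_k$ in place of $V,\lambda$. Consider the run in which call $k$ is answered using $f_k$. Let $y^k$ be the $y$-component of that query, and let $y^N=\hat y(\text{output})$. Then $y^k$ depends only on the $U_{i,j}$ with $j<k$.

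Given those vectors, each $U_{i,j}$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $m-2N$. A uniform unit vector in $\mathbb R^D$ has a given coordinate of absolute value at least $r$ with probability at most $2e^{-Dr^2/2}$. Hence

$$\Pr\big[\|y^k\|\le2N\text{ and }|\langle U_{i,j},y^k\rangle|\ge\tfrac12\big]\le2\exp\Big(-\frac{m-2N}{32N^2}\Big)\le2e^{-N/64}.$$

With probability at least $1-4N^2e^{-N/64}$, none of these events occurs for any $i$ and $k\le j\le N$. In that case Lemma 4.6(d) shows that $f_k=f$ near each query. By induction, the run coincides with the true run on $f$. The case $k=j=N$ and Lemma 4.8 then show that the output is not a $(\gamma,\gamma)$-SOSP when $\gamma\le c/\log N$. Averaging over the seed yields a fixed $U$ with the claimed success probability.

It remains to match the prescribed constants. For $A\ge1$, put $f_A(u)=4\mu A^2f(u/A)$. By Lemma 4.7, $f_A$ is $\mu$-strongly concave in the dual variable. It satisfies (2) with constants $C\mu/A$ and $C/A^2$ and with radius $cA$. Choose $A$ large enough for the given $\rho_0,\rho_1,R$. The resulting $L$ and $\Delta$ depend only on $\mu$ and $A$.

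Since $\epsilon\le\gamma$, an $(\epsilon,\gamma)$-SOSP for $f_A$ rescales to a $(\gamma/(4\mu),\gamma/(4\mu))$-SOSP for $f$. Replacing $c$ by $4\mu c$ completes the proof. ∎
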